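# Worst-Case Loss of Whittle Index Policies for Crawling Ephemeral Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov and Borkar proposed a Whittle index policy for crawling $N$ sources whose content arrives in independent Poisson streams and loses value exponentially. We ask how much more utility such a policy lets decay than an optimal policy does, when the states are observed and one source is crawled per period. Up to logarithmic factors, the worst-case ratio of the two losses is $N$ for their index and $N^{2/3}$ for the exact Whittle index of the stochastic model. The lower bounds use slowly decaying content and concern the utility lost, not the utility collected. The upper bounds hold for all parameter values. We also give a randomized priority policy, tuned by a convex program, whose ratio is bounded by an absolute constant.

**Keywords:** Whittle index, crawler, ephemeral content, approximation ratio, heavy traffic.

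## 1 Introduction

A news item loses readers while it waits to be found by a search engine. Its lifetime is measured in hours or days, whereas a crawler can make decisions far more often. In that regime many schedules retrieve most of the published utility, and they differ in the part that they let decay. We call this part the *loss*.

Lefortier et al. [12] optimized static crawling frequencies for such content. Avrachenkov and Borkar [2] made the problem dynamic and found a closed-form Whittle index for a model that tracks the expected utility at each source; see [13] for a recent derivation. Section 7 of [2] proposes the same formula for the stochastic model, in which the actual utilities are observed. We call it the *mean index*. In general it differs from the Whittle index of the stochastic model, which we call the *exact index*.

The worst-case guarantees that we know for decaying content concern the reward. Examples are the approximation scheme for deterministic concave rewards [10] and the factor 2 for myopic policies [5]. They do not control a loss that is small compared with the reward. Here we determine the worst-case loss of both index policies up to logarithmic factors, for observed states and one crawl per period. The mean index can lose almost $N$ times the optimum, a guarantee already offered by a round robin that observes nothing. The exact index reduces the exponent to $2/3$ and no further. Another simple policy achieves a constant factor.

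The indices fail for the following reason. A source that publishes rarely gets a high index even if its items are worth little, because in the relaxed problem a postponed crawl waits for the next publication. In the real system it need only wait for the next free epoch. Our examples fill nearly all the capacity with such sources.

For slow decay, the loss is essentially a weighted delay, the criterion of pull-based broadcast scheduling. There, a square-root rule akin to the mean index [15] and a Whittle index [14] were found to perform well numerically. Without observations that problem has an approximation scheme [8], while adversarial requests force a competitive ratio of order at least $\sqrt N$ [3]. For observed stochastic traffic we know of neither an earlier determination of the two exponents nor a constant-factor policy. Our policy uses the idea of crawling with some probability upon a notification, as in [11]; see also [4].

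Whittle's heuristic [18] is asymptotically optimal under an attractor condition when the capacity grows in proportion to $N$ [6, 16, 17]. Guha, Munagala and Shi [7] showed that it can be poor for a different problem, non-preemptive machine replenishment. Indexability of bandits with restarts is known in considerable generality [1], but we need quantitative estimates and derive them directly.

## 2 Model

There are $N$ independent sources. Source $i$ publishes items according to a Poisson process of rate $\Lambda_i>0$. Their initial utilities are nonnegative and i.i.d., with mean $\bar\xi_i\in(0,\infty)$, and they decay exponentially at rate $\mu_i>0$. The crawling period is the unit of time. Put $\alpha_i=e^{-\mu_i}$ and $\beta_i=1-\alpha_i$.

At each epoch $t$ the crawler sees the utility $X_i(t)$ held by every source and may empty one source. Policies may use the whole past and may randomize. Writing $v_i(t)=1$ for a crawl and $v_i(t)=0$ otherwise,
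$$X_i(t+1)=\alpha_i(1-v_i(t))X_i(t)+U_i(t+1),\qquad X_i(0)=0 .$$
The inputs $U_i(t)$ are i.i.d. in $t$, with mean $u_i=\Lambda_i\bar\xi_i\beta_i/\mu_i$. This is the stochastic model of [2] with unit crawling costs and the budget $M=1$ enforced at every epoch.

It is convenient to record the utility that would decay in one period. Set
$$Y_i=\beta_iX_i,\quad \hat Y_i=(1-v_i)Y_i,\quad W_i=\beta_iU_i,\quad w_i=EW_i,\quad \bar w=\sum_i w_i .$$
Then $Y_i(t+1)=\alpha_i\hat Y_i(t)+W_i(t+1)$ and $\beta_iEY_i(t)\le w_i$.

We write $\langle Z\rangle$ for the limit of $\frac1T\sum_{t\le T}EZ(t)$ along a sequence of horizons, passing to subsequences when needed. Our bounds hold for every such sequence, so they apply to both upper and lower limits.

The loss is $L=\sum_i(\Lambda_i\bar\xi_i-\langle v_iX_i\rangle)$. Since
$$v_i(t)X_i(t)=U_i(t+1)-\hat Y_i(t)+X_i(t)-X_i(t+1),$$
we have
$$L=\sum_i\big(d_i+\langle\hat Y_i\rangle\big),\qquad d_i:=\Lambda_i\bar\xi_i-u_i. \tag{1}$$
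Expanding $\mu_i=-\log(1-\beta_i)$ shows that $d_i\ge w_i/2$ always, and $d_i\le w_i$ when $\beta_i\le1/2$. In particular, round robin has $\langle \hat Y_i\rangle\le (N-1)w_i/2$ and loses at most $N$ times the optimum.

Let $J_i=\langle Y_i\rangle=w_i+\alpha_i\langle\hat Y_i\rangle$ and $J=\sum_iJ_i$. A star denotes the infimum over policies. By (1),
$$\bar w\le J^*\le 2L^*,\qquad L\le L^*+J. \tag{2}$$
Thus a bound $J\le rJ^*$ gives $L\le(1+2r)L^*$.

We use two standard facts about the queue $q(t)=(q(t-1)+A(t)-1)^+$, $q(0)=0$, with i.i.d. input of mean $\rho<1$. If $A(t)$ is Poisson or a sum of independent Bernoulli variables, then
$$Eq(t)\le \frac{\rho^2}{2(1-\rho)}. \tag{3}$$
If $A(t)$ is Poisson and $\rho\le1-\epsilon$, then $Ee^{\epsilon(A-1)}\le1$, and Kingman's bound [9] gives $P(q(t)>x)\le e^{-\epsilon x}$.

## 3 Whittle index

Consider one source and drop its subscript. In this section $W$ may have any law on $[0,\infty)$ with mean $w\in(0,\infty)$. Put $S_0=0$, $S_k=\alpha S_{k-1}+W(k)$ and
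$$m_t(y)=\Big[\min_{0\le k\le t}\alpha^{t-k}(y-S_k)\Big]^+ .$$

**Lemma 1** The source is indexable, and its index at $Y=y$ is $\gamma(y)=\sum_{t\ge0}E\,m_t(y)$.

**Proof:** By (1), the dynamic programming equation with a charge $\lambda>0$ per crawl is
$$H(y)+\text{const}=\min\big(\lambda+EH(W),\ y+EH(\alpha y+W)\big).$$
With $V(y)=y+EH(\alpha y+W)-EH(W)$, it says that $H=\lambda\wedge V$ up to a constant, where
$$V(y)=y+E[\lambda\wedge V(\alpha y+W)]-E[\lambda\wedge V(W)]. \tag{4}$$
Fix $z>0$ and let $\nu(s)=\sum_{t\ge0}\alpha^tP(\alpha^ks+S_k<z \text{ for } 1\le k\le t)$. This is the unique bounded solution of
$$\nu(s)=1+\alpha E[\nu(\alpha s+W);\ \alpha s+W<z].$$
Integrating shows that $V(y)=\int_0^y\nu$ solves (4) with $\lambda=V(z)$. Fubini's theorem gives $V(z)=\gamma(z)$. Conversely, for any nondecreasing Lipschitz solution $H$, the derivative $V'$ satisfies the same contraction almost everywhere, with $z=V^{-1}(\lambda)$.

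Hence at the charge $\gamma(z)$ passivity is strictly preferred below $z$ and crawling above $z$. Finally, $\gamma$ is a continuous increasing bijection of $[0,\infty)$. $\Box$

The exact index is $\gamma$ computed from the true law of $W$. The mean index is $\gamma$ computed from the constant input $W\equiv w$. In the latter case $S_t=u(1-\alpha^t)$, and for $x<u/\beta$,
$$\gamma(\beta x)=\sum_{t\ge0}(\beta x-S_t)^+=\eta\,(\beta x-u)+\frac{1-\alpha^\eta}{\beta}\,u,\qquad \eta=\Big\lceil\log_\alpha\Big(1-\frac{\beta x}u\Big)\Big\rceil. \tag{5}$$
This is the formula in Theorem 1 of [2]. For $x\ge u/\beta$, Lemma 1 continues it by $\gamma(\beta x)=x$. An index policy crawls a source of largest index, with arbitrary tie-breaking.

Define
$$g(y)=E\min(1,W/y),\qquad \phi(y)=g(y)+\beta,\qquad \omega(x)=x\log(e/x).$$
The function $\phi$ is nonincreasing and at most 2. The function $y\phi(y)$ is nondecreasing and at most $w+\beta y$. The function $\omega$ is concave and increasing on $[0,1]$.

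**Lemma 2** The index has the following properties:

1. $\gamma(\alpha y)\le\alpha\gamma(y)$;
2. $y/(2\phi(y))\le\gamma(y)\le14\,y/\phi(y)$;
3. if $0\le y\le y+\delta\le B$, then $\gamma(y+\delta)-\gamma(y)\le 8B\,\omega(\delta/B)/\phi(B)$.

**Proof:** Claim 1 holds because $m_t(y)/y$ is nondecreasing.

Next, $m_t(y)\ge y(1-\beta t)-\sum_{k\le t}\min(W(k),y)$. Hence $Em_t(y)\ge y(1-t\phi(y))^+$, and summing gives the lower bound in claim 2.

If $m_t(y)>0$, then $\sum_{k\le t}W(k)=S_t+\beta\sum_{k<t}S_k\le y(1+\beta t)$. Since $Ee^{-W/y}\le1-g(y)/2$, this event has probability at most $e^{1+\beta t-tg(y)/2}$. Also $m_t(y)\le ye^{-\beta t}$. Therefore
$$Em_t(y)\le y\min\big(e^{-\beta t},e^{1-tg(y)/2}\big)\le ey\,e^{-t\phi(y)/3}.$$
Summing gives $\gamma(y)\le ey(1+3/\phi(y))\le14y/\phi(y)$.

Each $m_t$ is nondecreasing and 1-Lipschitz. So the difference in claim 3 is at most
$$\sum_{t\ge0}\min\big(\delta,eBe^{-t\phi(B)/3}\big)\le\delta+\frac{3\delta}{\phi(B)}\Big(1+\log\frac{eB}\delta\Big)\le\frac{8\delta}{\phi(B)}\log\frac{eB}{\delta}.\qquad\Box$$

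From now on $g_i$ and $\phi_i$ refer to the true law of $W_i$.

**Corollary 1** Both the mean index and the exact index satisfy
$$\gamma_i(2y)\le112\,\gamma_i(y),\qquad y^2\le2\gamma_i(y)(w_i+\beta_iy),\qquad g_i(y)^2\le14\,w_i/\gamma_i(y).$$

**Proof:** The first two bounds follow from Lemma 2(2). Jensen's inequality gives $g_i(y)\le\min(1,w_i/y)$, so Lemma 2(2) yields $g_i(y)\le14y/\gamma_i(y)$ for either index. Multiply this by $g_i(y)\le w_i/y$. $\Box$

## 4 Capacity inequalities

Fix any policy and let $Q(y)=\langle\#\{i:Y_i>y\}\rangle$. By Helly's theorem we may assume that these averages exist for all $y$. By Fatou's lemma, $\int_0^\infty Q\le J$.

The first part of the next lemma is a flow balance. The second says that a policy with few waiting sources must leave some capacity unused.

**Lemma 3** Let $c_i\ge y>0$ for all $i$, and put $\ell=\sum_iJ_i\phi_i(c_i)/c_i$. Then

1. $\sum_ig_i(c_i)\le1+\ell$;
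2. $\sum_ig_i(c_i)\le1+4\ell-\dfrac1{180\,(2+Q(y/4))}$.

**Proof:** For claim 1, let $z_i(x)=\min(1,x/c_i)$ and $A_i=z_i(W_i(t+1))$. Using $\min(1,a+b)\ge a+b-ab$ on $[0,1]^2$, we get
$$z_i(Y_i(t+1))\ge z_i(\hat Y_i(t))+A_i-(\beta_i+A_i)Y_i(t)/c_i .$$
A crawl lowers $\sum_iz_i$ by at most 1. Sum over $i$ and average.

For claim 2, put $\kappa=1/(2+Q(y/4))$ and $\sigma=1-e^{-\kappa}\in[\kappa/2,1/2]$. If $\ell>\sigma/24$, claim 1 suffices. So assume $\ell\le\sigma/24$.

Now let $z_i(x)=\min(1,(4x/c_i-1)^+)$ and $Z=\sum_iz_i(Y_i)$, so that $\langle Z\rangle\le Q(y/4)$. Let $A_i=1\{W_i(t+1)\ge c_i/2\}$, $A=\sum_i A_i$, $p_i=EA_i$ and $F=\sum_i p_i$. We have $p_i\le2g_i(c_i)$ and $p_i\le2J_i/c_i$, whence $\sum_i p_i^2\le4\ell$.

The function $z_i$ is $(4/c_i)$-Lipschitz, and $z_i(x)\le 2x/c_i$. Considering $A_i=0$ and $A_i=1$ separately, we obtain
$$Z(t+1)=Z(t)-1+A-R+I,\qquad R=\sum_i(2A_i+4\beta_i)Y_i(t)/c_i,$$
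with a remainder $I\ge0$. Averaging gives $0\le\langle I\rangle\le1-F+4\ell$.

Since $R\ge0$ and $e^\kappa\le2$, we have $e^{-\kappa Z(t+1)}\ge e^{-\kappa Z(t)}e^{-\kappa(A-1)}-2\kappa I$. Moreover,
$$\log Ee^{-\kappa(A-1)}=\kappa+\sum_i\log(1-p_i\sigma)\ge\sigma(1-F)+\frac{\sigma^2}2-4\sigma^2\ell\ge\frac{\sigma^2}2-6\sigma\ell\ge\frac{\kappa^2}{16}.$$
Jensen's inequality gives $\langle e^{-\kappa Z}\rangle\ge1/e$. Hence $\langle I\rangle\ge\kappa/(32e)$, and $F\le1+4\ell-\kappa/90$.

Finally, $2g_i(c_i)\le p_i+g_i(c_i/2)$, and claim 1 gives $\sum_ig_i(c_i/2)\le1+4\ell$. Adding the two bounds proves claim 2. $\Box$

## 5 Upper bounds for the index policies

Scaling all utilities by a common factor changes neither policy. In this section we therefore assume $J^*=1$, so that $\bar w\le1$.

**Lemma 4** Consider either index policy. Let $\lambda'\ge56N$ and $\lambda=112^2\lambda'$, and let $N'(t)$ count the sources with $\gamma_i(\hat Y_i(t))>\lambda'$.

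1. The sources with $\gamma_i(\hat Y_i)>\lambda$ contribute at most $4\langle N'\rangle+6$ to $\langle\sum_i\hat Y_i\rangle$.
2. Any random, time-dependent set of at most $K$ sources with $\gamma_i(\hat Y_i)\le\lambda$ contributes at most $2\sqrt{K\lambda}$.

**Proof:** By Corollary 1 and the Cauchy–Schwarz inequality, the sum in claim 2 is at most $\big(2K\lambda\sum_i(w_i+\beta_iY_i)\big)^{1/2}$. Its expectation is at most $2\sqrt{K\lambda}$.

For claim 1, let $c_i=\gamma_i^{-1}(\lambda')$ and $Z=\sum_i\min(1,(Y_i/c_i-1)^+)$. New input raises $Z$ by at most $\sum_i\min(1,W_i/c_i)$. By Corollary 1, this has mean at most $\sqrt{14N/\lambda'}\le1/2$.

Call an epoch *busy* if the largest index exceeds $112\lambda'$. At such an epoch the crawled source has $Y_i>2c_i$, so the crawl lowers $Z$ by 1. Let $\tau(s)$ be the number of consecutive busy epochs starting at $s$. Optional stopping shows that its conditional mean at time $s$ is at most $2Z(s)$. As $Z(s)\le N'(s-1)+\sum_j\min(1,W_j(s)/c_j)$, independence gives
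$$E[W_i(s)\tau(s)]\le2w_i\big(EN'(s-1)+3/2\big).$$

If $\gamma_i(Y_i(t))>\lambda$, then $Y_i(t)$ is more than twice its value at the last non-busy epoch. It is therefore at most twice the input received since that epoch. So the contribution up to any horizon $T$ is at most $2\sum_i\sum_{s\le T}W_i(s)\tau(s)$, which proves the claim. $\Box$

Taking $\lambda'=56N$ and $K=N$ gives:

**Corollary 2** The mean index policy has $J=O(N)J^*$.

For the exact index we use a potential that discounts the roughly $N^{1/3}$ largest indices.

**Lemma 5** For $N\ge2$, the exact index policy has $J=O(N^{2/3}\log^2N)J^*$.

**Proof:** Let $K=\lceil N^{1/3}\rceil$, $\lambda=C_1N\log^2N$ and $\lambda'=\lambda/112^2$, where $C_1$ is a large absolute constant. Define $b_i<B_i$ by $b_i/\phi_i(b_i)=K$ and $B_i/\phi_i(B_i)=2\lambda$. Then
$$\sum_ig_i(b_i)\le1+\frac1K,\qquad \frac{b_i}{B_i}\le\sqrt{\frac K\lambda},\qquad\sum_ig_i(B_i)\le\sqrt{\frac N\lambda}. \tag{6}$$
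The first bound is Lemma 3(1), applied to nearly optimal policies. The second holds because $y\phi_i(y)$ is nondecreasing. The third follows from $g_i(B_i)^2\le w_i\phi_i(B_i)/B_i$.

*Increments.* By Lemma 2, $\gamma_i(B_i)\ge\lambda$, and an input $W_i$ raises $\gamma_i\wedge\lambda$ by at most
$$\Delta_i=16\lambda\,\omega(\min(1,W_i/B_i)).$$
Put $A_i=1\{W_i\ge b_i\}$, $p_i=EA_i$, $A=\sum_iA_i$ and $\mathcal E=\sum_i(1-A_i)\Delta_i$.

If $x_i\in[0,1]$ are random and $\sum_iEx_i\le s\le1$, concavity gives $\sum_iE\omega(x_i)\le s\log(eN/s)$. By (6), we may take $s=\sqrt{N/\lambda}$ for all inputs and $s=2\sqrt{K/\lambda}$ for the inputs below $b_i$. For large $C_1$ this gives
$$E\sum_i\Delta_i\le\lambda'/2,\qquad E\mathcal E=O(\sqrt{K\lambda}\log N)=O(\lambda/K). \tag{7}$$

*Potential.* Let $\psi_i=\gamma_i(\hat Y_i(t))\wedge\lambda$. For $k\ge0$, let $\Sigma_k$ be the sum of the $\psi_i$ after the $k$ largest are omitted. For $k<0$, let $\Sigma_k=\Sigma_0+|k|\lambda$. Define
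$$f(j)=\frac1K\sum_{k=0}^{K-1}\Sigma_{k+j},\qquad\Phi(t)=f(0).$$
Since $f(j+1)-f(j)=(\Sigma_{j+K}-\Sigma_j)/K$, the first differences of $f$ lie in $[-\lambda,0]$ and its second differences are at most $\lambda/K$. By (6), $EA\le1+1/K$, and hence $EA(A-1)\le4$. Conditionally on the state at time $t$,
$$Ef(1-A)\le f(0)+(1-EA)(f(1)-f(0))+\frac{\lambda}{2K}EA(A-1)\le\Phi(t)+\frac{3\lambda}K. \tag{8}$$

Let $\psi_i'=\gamma_i(Y_i(t+1))\wedge\lambda$, with corresponding sums $\Sigma'_k$. The next crawl replaces a largest $\psi_i'$ by zero, so $\Phi(t+1)=\frac1K\sum_{k=1}^K\Sigma_k'$.

Rank the sources by $\psi_i$. Let $\mathcal U$ consist of those outside the top $K$ that have $\gamma_i(\hat Y_i(t))\le\lambda$. For $1\le k\le K$ we claim that
$$\Sigma'_k\le\Sigma_{k-A}+\mathcal E-\sum_{i\in\mathcal U}\psi_i\max(A_i,\beta_i). \tag{9}$$
If $A\le k$, omit the $A$ sources with $A_i=1$ and the top $k-A$ sources. If $A>k$, omit $k$ of the sources with $A_i=1$ and bound each of the other $A-k$ by $\lambda$. Every remaining source has $\psi'_i\le\psi_i+\Delta_i$. By Lemma 2(1), this improves to $\psi_i'\le\alpha_i\psi_i+\Delta_i$ on $\mathcal U$. This proves (9).

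By (7)–(9), the conditional drift of $\Phi$ is at most
$$O(\lambda/K)-\tfrac12\sum_{i\in\mathcal U}\psi_i(p_i+\beta_i).$$
We also have $\Sigma'_k\le\Sigma_k+\sum_i\Delta_i$. When $N'(t)\ge K$, we have $f(1)-f(0)\le-\lambda'$, so the drift is then at most $-\lambda'/2$. Since $\Phi$ is bounded, its average drift is zero. Thus $N'\ge K$ has frequency $O(1/K)$, and
$$\Big\langle\sum_{i\in\mathcal U}\psi_i(p_i+\beta_i)\Big\rangle=O(\lambda/K),\qquad\langle N'\rangle\le K+O(N/K). \tag{10}$$

*Cost.* Let $i\in\mathcal U$ and $y=\hat Y_i>0$. Then $y/\phi_i(y)\le2\psi_i\le2\lambda$, so $y\le B_i$. Also $g_i(y)\le p_i+b_ig_i(b_i)/y$. Therefore
$$y=\frac{y}{\phi_i(y)}\big(g_i(y)+\beta_i\big)\le2\psi_i(p_i+\beta_i)+2\lambda\frac{b_i}{B_i}g_i(b_i).$$
By (6) and (10), the sources in $\mathcal U$ contribute $O(\lambda/K+\sqrt{K\lambda})$. Lemma 4 covers all the others. Altogether,
$$J=O\big(\lambda/K+\sqrt{K\lambda}+K+N/K\big)=O(N^{2/3}\log^2N).\qquad\Box$$

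## 6 Worst-case examples

Let $C_2\ge2$ be an integer constant, fixed in the proof of Theorem 1. Take a large integer $k$ and set $\epsilon=2^{-k-2}$. All sources share a decay rate $\mu$, chosen last and sufficiently small.

For $j=1,\dots,k$, class $j$ has $n$ sources. Each has publication rate $\Lambda_j$ and constant initial utility $\xi_j$, where
$$\Lambda_j=2^{-j}/n,\qquad\xi_j=(2-j/k)\Lambda_j .$$
We call these sources *ordinary*. Their total rate is $1-4\epsilon$. Class 0 has $1/\epsilon$ sources. The remaining data are as follows.

| Example | Index used | $n$ | Rate of a class 0 source | Initial utility in class 0 |
|---|---|---|---|---|
| A | exact | $C_2k\epsilon^{-3}$ | $\epsilon^2$ | $s=\epsilon^2/200$ |
| B | mean | $C_2k\epsilon^{-1}$ | $2\epsilon^2$ | $s=\epsilon/2$ or $1$, equally likely |

**Lemma 6** We have $L^*=O(\beta\epsilon^3)$ in Example A and $L^*=O(\beta\epsilon)$ in Example B.

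**Proof:** Always crawl a nonempty source of the lowest-numbered class available. The number of items of classes $0,\dots,j$ left after a crawl is dominated by the queue of Section 2 fed by those classes. For $j\ge1$ their total rate is at most $1-2^{-j-1}$, so (3) bounds the mean number by $2^j$. For $j=0$ the bound is $4\epsilon^2$.

Let $\xi_0$ be the largest initial utility in class 0. Then $\sum_id_i\le\bar w\le\beta(1/n+2\epsilon\xi_0)$. By (1),
$$L^*\le\beta\Big(\frac1n+2\epsilon\xi_0+4\epsilon^2\xi_0+\sum_{j=1}^k2^j\xi_j\Big)\le3\beta\Big(\frac kn+\epsilon\xi_0\Big).\qquad\Box$$

Now consider the index policy named in the table. It crawls a nonempty source whenever one exists. Hence the number of items left after a crawl is dominated by the queue $q(t)$ fed by all items, whose load is at most $1-2\epsilon$.

The law of $q$ does not involve $\mu$. Choose $t_0\ge5\epsilon^{-2}$ such that, at every epoch, $q$ has vanished within the last $t_0$ periods with probability at least $1-1/n$. Call an item *young* if its age is at most $t_0$. We take $\mu$ small enough that young items retain at least half their utility.

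**Lemma 7** For sufficiently small $\mu$:

1. An ordinary source holding a young item has a larger index than a class 0 source whose only item had initial utility $s$.
2. In Example B, for each $1\le j<k$ there is a level that is exceeded by the index of every class $j$ source holding a young item, but by no class $j+1$ source holding a single item.

**Proof:** In Example A, an ordinary source has $\phi\le\Lambda_j+\beta$. If it holds a young item, Lemma 2(2) bounds its index below by $\beta\xi_j/(4(\Lambda_j+\beta))\ge\beta/5$. A class 0 source has $\phi(\beta s)\ge\alpha(1-e^{-\epsilon^2})\ge\epsilon^2/2$, so $\gamma(\beta s)\le0.14\,\beta$.

In Example B, (5) shows that as $\mu\downarrow0$, locally uniformly in $x$,
$$\frac{\gamma(\beta x)}\beta\to\sum_{t\ge0}(x-t\Lambda\bar\xi)^+\in\Big[\frac{x^2}{2\Lambda\bar\xi},\ \frac{x^2}{2\Lambda\bar\xi}+x\Big].$$
For class $j$ and $x=\xi_j$, the limit lies between $1-j/(2k)$ and $1-j/(2k)+1/n$. These limits decrease strictly in $j$ and are at least $1/2$. For class 0 and $x=s$, the limit is at most $1/8+\epsilon/2$. Both claims follow by monotonicity of $\gamma$. $\Box$

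A *merge* is a publication at an ordinary source that is already nonempty. Merges save crawls, so we must show that they are rare.

**Lemma 8** Under the index policy, the long-run mean number of merges per period is at most $14\epsilon/C_2$.

**Proof:** Let $n_j(t)$ count the nonempty class $j$ sources after the crawl at $t$. Repeated publications within one period cause at most $\sum_jn\Lambda_j^2\le1/n$ merges on average. So the merge rate is at most
$$\frac1n+\sum_{j=1}^k\Lambda_j\langle n_j\rangle. \tag{11}$$
By (3), $\sum_j\langle n_j\rangle\le1/(4\epsilon)=2^k$. In Example A this bounds (11) by $1/(n\epsilon)$, which is enough.

In Example B, fix $j<k$. Let $M_j(t)$ count the sources of all classes whose index after the crawl exceeds the level in Lemma 7(2). A source can rise above this level only by publishing. Therefore
$$M_j(t+1)\le(M_j(t)+I-1)^+,$$
where $I$ is the number of publications in the period, less the number of empty class $j+1$ sources that publish exactly one item.

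Conditionally on the past, $EI\le1$ and $E(I-1)^2\le3$. If $q(t)\le n/2$, at least half of class $j+1$ is empty, and so $EI\le1-2^{-j-3}$. Squaring the recursion and averaging gives
$$\langle M_j1\{q\le n/2\}\rangle\le12\cdot2^j .$$
For large $k$, Kingman's bound gives $P(q>n/2)\le e^{-C_2k/2}\le1/n$. With probability at least $1-1/n$ all waiting items are young, and then $n_j\le M_j$. Thus $\langle n_j\rangle\le12\cdot2^j+2\le13\cdot2^j$. Together with $\langle n_k\rangle\le2^k$, this bounds (11) by $14k/n=14\epsilon/C_2$. $\Box$

Let $\mathcal R_{\rm mean}(N)$ and $\mathcal R_{\rm exact}(N)$ be the suprema of $L/L^*$ for the two index policies, over all instances with at most $N$ sources.

**Theorem 1** In the model of Section 2, with observed states and one crawl per period, there are absolute constants $c,C>0$ such that, for all $N\ge2$ and every tie-breaking rule,
$$\frac{cN}{\log^2N}\le\mathcal R_{\rm mean}(N)\le CN,\qquad\frac{cN^{2/3}}{\log^{4/3}N}\le\mathcal R_{\rm exact}(N)\le CN^{2/3}\log^2N .$$
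The lower bounds hold already for instances in which all sources share one sufficiently small decay rate.

**Proof:** The upper bounds follow from Corollary 2, Lemma 5 and (2).

For the lower bounds, put $D=\epsilon^{-2}$ and cut time into blocks of length $5D$. Measure time from the start of a block, and let $\Pi(t)$ count the ordinary publications in $(0,t]$. Fix a class 0 source $i$ and consider three events:

- $G_1$: $\Pi(t)\ge t+2/\epsilon$ for all $t\in[D,5D]$.
- $G_2$: during $(D,5D]$, source $i$ publishes exactly two items, both of utility $s$, one in $(D,2D]$ and one in $(3D,4D]$.
- $G_3$: the block contains at most $1/\epsilon$ merges.

By Donsker's theorem, as $k\to\infty$ the process $\epsilon(\Pi(Dx)-Dx)$, $0\le x\le5$, converges weakly to Brownian motion with drift $-4$. The limit stays above 2 on $[1,5]$ with positive probability. The event $G_2$ is independent of $G_1$ and has probability at least $e^{-8}$. Hence $P(G_1\cap G_2)\ge2c_0$ for large $k$, with an absolute constant $c_0>0$.

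By Lemma 8 and Markov's inequality, the long-run average of $P(G_3^c)$ over blocks is at most $70/C_2$. Fix $C_2\ge70/c_0$. Then all three events hold with average probability at least $c_0$.

Suppose that they hold. By any epoch $t\in[D,5D]$, more than $t$ items of the block have arrived at empty ordinary sources. A crawl removes at most one such item. So a young ordinary item is waiting at every epoch of $[D,5D]$.

If source $i$ is not crawled between its first publication in $G_2$ and epoch $3D$ inclusive, that item waits from $2D$ to $3D$. Otherwise the second item arrives at an empty source, and by Lemma 7(1) it waits from $4D$ to $5D$. In both cases $\hat Y_i\ge\beta s/2$ at $D$ or more epochs of the block. Summing over class 0 gives
$$L\ge\frac{c_0\beta s}{10\,\epsilon}.$$

By Lemma 6, Example A has $L/L^*=\Omega(\epsilon^{-2})$ with $\Theta(k^2\epsilon^{-3})$ sources. Example B has $L/L^*=\Omega(\epsilon^{-1})$ with $\Theta(k^2\epsilon^{-1})$ sources. For large $N$, take the largest $k$ for which the example has at most $N$ sources. Then $k=\Theta(\log N)$ and the example has $\Theta(N)$ sources, which gives the stated bounds. Small $N$ are covered by decreasing $c$. $\Box$

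## 7 A constant-factor policy

Lemma 3(2) suggests the following program. For $a=(a_1,\dots,a_N)$ with $a_i\ge w_i$, put
$$\Theta_a(y)=\sum_i\sup_{c\ge y}\Big[g_i(c)-\frac{a_i\phi_i(c)}c\Big],\qquad\mathcal F(a)=\sum_ia_i+\int_0^\infty\frac{\Theta_a(y)^2}{1-\Theta_a(y)}\,dy .$$
The integrand is infinite where $\Theta_a\ge1$. The function $\Theta_a(y)$ is nonnegative, nonincreasing in $y$ and convex in $a$. Hence $\mathcal F$ is convex.

**Lemma 9** $\inf_a\mathcal F(a)\le1444\,J^*$.

**Proof:** Given any policy, take $a_i=4J_i$. Lemma 3(2) gives $1-\Theta_a(y)\ge1/(180(2+Q(y/4)))$. Also $\Theta_a(y)\le\min(1,\bar w/y)$, so $\int\Theta_a^2\le2\bar w$. Thus $\mathcal F(a)\le4J+180(4\bar w+4J)\le1444J$. $\Box$

To turn $a$ into a policy, let
$$h_i(b)=\frac{E[W_i(1-W_i/b)^+]}{\phi_i(b)}.$$
This function is continuous and nondecreasing, with limits $0$ and $w_i/\beta_i$. A source with $4a_i\ge w_i/\beta_i$ is never crawled. For every other source, choose $b_i$ with $h_i(b_i)=4a_i$.

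The *ticket policy* works as follows. At each epoch, source $i$ issues a ticket with probability $\min(1,W_i(t)/b_i)$ and gives it priority $\max(W_i(t),b_i)$. The crawler removes a waiting ticket of highest priority and crawls its source. Ties are broken by issue time and then by source number.

**Lemma 10** The ticket policy has $J\le10\,\mathcal F(a)$.

**Proof:** Assume $\mathcal F(a)<\infty$, so that $\Theta_a(y)<1$ for all $y>0$. A source that is never crawled has $J_i\le w_i/\beta_i\le4a_i$. We treat the other sources in three steps.

*Ticket rates.* Let $\theta_i(y)$ be the rate at which source $i$ issues tickets of priority above $y$. It equals $g_i(b_i)$ for $y<b_i$ and $P(W_i>y)$ otherwise. Hence $\int_0^\infty\theta_i=w_i$.

Put $c=\max(y,b_i)/2$ and $x=\min(1,W_i/(2c))$. Then $\theta_i(y)\le g_i(2c)$, and
$$g_i(c)-g_i(2c)\ge E[x(1-x)]=\frac{\phi_i(2c)h_i(2c)}{2c}\ge\frac{a_i\phi_i(c)}c .$$
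So $\theta:=\sum_i\theta_i$ satisfies $\theta(y)\le\Theta_a(y/2)$.

The tickets of priority above $y$ form a queue whose input is i.i.d. in time and is a sum of independent Bernoulli variables. By (3), the expected total priority of the tickets present just before a crawl is at most
$$\int_0^\infty\Big(\theta+\frac{\theta^2}{2(1-\theta)}\Big)dy\le\mathcal F(a). \tag{12}$$

*Content without a ticket.* Fix a source and drop its subscript. Starting from $O(0)=0$, let $O(t)=0$ if a ticket is issued at $t$, and $O(t)=\alpha O(t-1)+W(t)$ otherwise. Then
$$EO(t)\le\frac{E[W(1-W/b)^+]}{1-\alpha(1-g(b))}\le\min(b,8a).$$
Indeed, the denominator is at least $\max(g(b),\beta)$, and the numerator equals $4a\phi(b)$ and is at most $bg(b)$.

*Content with a ticket.* Assign the load $O(t-1)+W(t)$ to a ticket issued at $t$. Then $Y(t)$ is at most $O(t)$ plus the loads of this source's tickets that are present. Let $\tau(t)$ be the number of epochs, up to the horizon, at which the ticket issued at $t$ is present. Put $\tau(t)=0$ if there is no such ticket. We have
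$$O(t-1)=\sum_{r<t}\alpha^{t-1-r}W(r)\,1\{\text{the source issues no ticket in }[r,t)\}.$$

Let $\tau^r(t)$ be the value of $\tau(t)$ when this source's tickets in $[r,t)$ are deleted. It equals $\tau(t)$ on the displayed event, and it is independent of the source's inputs and coins in $[r,t)$. Also $\tau^r(t)\le\tau(t)$, because the queue of tickets that outrank a given one is monotone in its input. Therefore
$$E[O(t-1)\tau(t)]\le EO(t-1)\,E\tau(t)\le b\,E\tau(t).$$
Both $b$ and $W(t)$ are at most the ticket's priority. So the average total load is at most twice the bound (12), and $J\le8\sum_ia_i+2\mathcal F(a)\le10\,\mathcal F(a)$. $\Box$

**Theorem 2** In the model of Section 2, with observed states and one crawl per period,
$$\tfrac1{1444}\inf\mathcal F\le J^*\le10\inf\mathcal F .$$
If $\mathcal F(a)\le2\inf\mathcal F$, the ticket policy built from $a$ has $L\le6\cdot10^4\,L^*$.

**Proof:** The first statement combines Lemmas 9 and 10. For the second, (2) gives $L\le L^*+20\cdot1444\,J^*\le57761\,L^*$. $\Box$

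## 8 Conclusions and future works

With observed states and one crawl per period, the worst-case loss ratio has exponent 1 for the index of [2] and exponent $2/3$ for the exact Whittle index. A policy that reserves some capacity and serves its requests by value has a bounded ratio. Its constant has not been optimized and is too large to be a practical guarantee. The examples have slow decay and nearly critical load, so they do not show that the index policies collect little reward.

We have not treated several crawls per period or unequal crawling costs, and logarithmic gaps remain in Theorem 1. We also do not know whether some other index, computed from each source's own data alone, has a bounded ratio.
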